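# An Exact Criterion for Lossless Incremental Clustering in Decentralized POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal planners for *decentralized partially observable Markov decision processes (Dec-POMDPs)* merge histories that are *probabilistically equivalent (PE)*. This condition is sufficient for preserving optimality, but not necessary. We replace it with an exact condition, *joint resampling*: a clustering preserves the optimal value for every continuation of the problem if and only if it refines one whose discarded information the agents can regenerate from shared noise. When all joint observations have positive probability, the condition reduces to a pairwise equivalence relation on histories. Joint resampling propagates across stages. This yields a complete version of *generalized multiagent A\* (GMAA\*)* in which, at every search node, every agent has the fewest types that any lossless representation allows. The saving can be exponential. If the listening errors in Dec-Tiger are correlated, however slightly, PE keeps all $2^t$ histories after $t$ listening stages, whereas $t+1$ types suffice. Finally, we show that the minimum is NP-hard to approximate, and we give a polynomial-time variant that can still be exponentially coarser than PE.

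## 1. Introduction

Agents that cooperate under uncertainty often have to act on private and noisy observations. The Dec-POMDP is the standard model of such teams. Solving it optimally is NEXP-complete (Bernstein, Givan, Immerman, & Zilberstein, 2002). An agent has exponentially many histories, and a planner must choose an action for each. The reach of optimal methods therefore depends on how many histories can safely be treated as one.

The established answer is probabilistic equivalence (Oliehoek, Whiteson, & Spaan, 2009). Two histories are PE if they induce the same distribution over states and over the other agents' histories. Oliehoek, Spaan, Amato, and Whiteson (2013) proved that PE clustering is lossless, that it can be performed incrementally, and that GMAA\* remains complete with it. They also pointed out that the condition is not necessary. Later exact solvers continue to rely on PE and its variants (Dibangoye, Amato, Buffet, & Charpillet, 2016; Koops, Jansen, Junges, & Simão, 2023).

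PE asks whether an agent can forget a detail while its teammates remember everything. As a result, two agents can each be forced to retain a useless detail merely because it is correlated with the other's useless detail. Since planning is centralized, they could agree to forget both. However, correlated details are sometimes valuable for coordination even when they say nothing about the state. This article determines exactly when joint forgetting is safe.

### 1.1 Contributions

Like PE, our criterion inspects only the current distribution over states and histories. *Lossless* accordingly means lossless whatever the remaining stages are (Definition 3). Our contributions are the following.

1. We introduce joint resampling, prove that it propagates to later stages, and prove that the lossless clusterings are exactly the refinements of those that satisfy it (Lemma 3, Theorem 1).

2. For positive observation probabilities, we prove that there is a unique coarsest lossless clustering. Its relation, *team equivalence*, is a necessary and sufficient replacement for PE (Theorem 2).

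3. We give a GMAA\* variant that is complete, supports search-equivalent incremental expansion, and attains the minimum number of types at every node without enumerating histories (Theorem 3).

4. We prove that for $N$ types the minimum is NP-hard to approximate within $N^{1-\varepsilon}$ (Theorem 4). We also give polynomial-time relaxations that improve on PE (Lemma 4, Proposition 1).

5. We show that whether agents with correlated sensors may always forget the order of their observations is decided at the second stage, and we give an explicit test for two agents (Theorems 5 and 6). This separates team equivalence exponentially from PE (Corollary 2).

We build on two known tools for one-shot problems: the comparison theorem of Lehrer, Rosenberg, and Shmaya (2010), and the cores of valued structures of Carbonnel, Romero, and Živný (2022). All results are analytical, and we report no experiments.

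### 1.2 Organization

Section 2 reviews the model and these tools. Section 3 develops the criterion, and Section 4 integrates it into GMAA\*. Section 5 compares it with PE. Sections 6 to 8 cover related work, future work and conclusions.

## 2. Background

**Definition 1.** A *Dec-POMDP* has agents $1,\dots,n$, a finite state set $\mathcal S$, finite action sets $\mathcal A_i$ and observation sets $\mathcal O_i$, probabilities $\Pr(s'|s,a)$ and $\Pr(o|a,s')$, a reward $R(s,a)$, an initial distribution $b^0$, and a horizon $h$. Here $a$ and $o$ are joint actions and joint observations. We write $P(s',o|s,a)=\Pr(s'|s,a)\Pr(o|a,s')$.

Policies are deterministic, so an agent's *history* can be identified with its sequence of observations. The optimal expected total reward is $V^*$.

*Example* 1 (Dec-Tiger; Nair, Tambe, Yokoo, Pynadath, & Marsella, 2003). A tiger is equally likely to be behind the left or the right door. Each of two agents can listen or open either door. If both listen, the tiger stays put and each agent independently hears the wrong side with probability $0.15$. Otherwise the tiger is placed anew and the joint observation is uniformly random.

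### 2.1 Heuristic Search

GMAA\* (Szer, Charpillet, & Zilberstein, 2005; Oliehoek, Spaan, & Vlassis, 2008) searches a tree of *past joint policies* $\varphi^t$, which fix the decision rules for stages $0,\dots,t-1$. Their expected reward over these stages is $V^{0\dots t-1}(\varphi^t)$. The children of a node are the joint policies of a *collaborative Bayesian game (CBG)* whose types are histories or clusters of histories.

The search repeatedly expands the highest-ranked open node, under a fixed total order that compares heuristic values first. It prunes nodes whose heuristic value does not exceed the value of the best full policy found. A heuristic is *admissible* if it is at least the value of every completion of $\varphi^t$ and is exact on full policies. The standard heuristics $Q_{\rm MDP}$, $Q_{\rm POMDP}$ and $Q_{\rm BG}$ are admissible, and at each stage they depend on a joint history only through its belief over states.

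### 2.2 Type Structures and Lossless Clustering

**Definition 2.** A *structure* is a distribution $\mu$ on $\mathcal S\times\Theta_1\times\dots\times\Theta_n$, where $\Theta_i$ is a finite set of *types*. Types of probability zero are deleted whenever they arise. A *local map* $f=(f_1,\dots,f_n)$ applies a function $f_i$ to each agent's type, and $f\mu$ denotes the distribution of $(s,f(\theta))$.

A *clustering* is a local map $c$, and the sets $c_i^{-1}(k)$ are its *clusters*. A clustering $d$ *refines* $c$ if $c=g\circ d$ for some local map $g$.

A *game* $u$ specifies a finite action set for each agent and a common payoff $u(s,a)$. With $\langle\cdot,\cdot\rangle$ denoting the inner product, its value is

$$\operatorname{val}(\mu,u)=\max_\beta\,\langle u,\beta\mu\rangle, \tag{2.1}$$

where $\beta$ ranges over local maps from types to actions. The value is convex in $\mu$, being a maximum of linear functions. Since local maps compose,

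$$\operatorname{val}(f\mu,u)\le \operatorname{val}(\mu,u). \tag{2.2}$$

**Definition 3.** Structures are *equivalent*, written $\mu\equiv\nu$, if they have the same value in every game. A clustering $c$ of $\mu$ is *lossless* if $c\mu\equiv\mu$.

A past joint policy $\varphi^t$ induces a structure $\mu_{\varphi^t}$ whose types are histories. The remaining stages form a game $u^t$, whose actions are sub-tree policies and whose payoff is their expected reward from state $s$. The best completion of $\varphi^t$ has value $V^{0\dots t-1}(\varphi^t)+\operatorname{val}(\mu_{\varphi^t},u^t)$. Conversely, any game can serve as a one-stage continuation. A rule that inspects only $\mu_{\varphi^t}$ is thus safe for all continuations precisely when it is lossless.

**Criterion 1** (Oliehoek et al., 2009, 2013). *Types $x,x'$ of agent $i$ are* PE *if $\mu(s,\theta_{\ne i}|x)=\mu(s,\theta_{\ne i}|x')$ for all $s$ and $\theta_{\ne i}$.*

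The proof of Oliehoek et al. (2013) shows that PE types have the same best response to every policy of the other agents. No weaker condition has this property in all games. To see this, suppose that some $(s,\theta_{\ne i})$ has conditional probabilities $p>p'$ given $x$ and $x'$. Let the others announce their types, and let agent $i$ choose between a sure payoff $(p+p')/2$ and a payoff of $1$ on that event. The two types choose differently. An improvement must therefore change several agents' policies at once.

Given a joint decision rule $\beta$, the structure at the next stage has types $(\theta_i,o_i)$ and equals

$$\operatorname{Ext}(\mu,\beta)(s',\theta,o)=\sum_s\mu(s,\theta)\,P(s',o|s,\beta(\theta)). \tag{2.3}$$

This is linear in $\mu$. Writing $f_i^+(\theta_i,o_i)=(f_i(\theta_i),o_i)$ and summing (2.3) over clusters gives

$$f^+\operatorname{Ext}(\mu,\beta\circ f)=\operatorname{Ext}(f\mu,\beta). \tag{2.4}$$

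### 2.3 Reshuffles and Cores

A *random local map* is drawn independently of $(s,\theta)$, but its components may be correlated with each other. Its *outcomes* are the maps that it equals with positive probability. The next lemma is the team version of Blackwell's (1953) theorem.

**Lemma 1** (Lehrer et al., 2010). *If $\operatorname{val}(\nu,u)\le\operatorname{val}(\mu,u)$ for all $u$, then $\nu=\mathbf E[G\mu]$ for some random local map $G$ from the types of $\mu$ to those of $\nu$.*

**Definition 4.** A *reshuffle* of $\mu$ is a random local map $F$ from its types to themselves with $\mathbf E[F\mu]=\mu$. A *core* is a structure whose total number of types is least among all structures equivalent to it.

Every structure is equivalent to some core. The following facts adapt results of Carbonnel et al. (2022) on valued constraint satisfaction.

**Lemma 2.** *(a) A clustering is lossless if and only if it refines an outcome of a reshuffle. (b) Every outcome $g$ of a reshuffle of a core $\nu$ is a bijection with $g\nu=\nu$.*

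Both lemmas are proved in Appendix A.1 for completeness.

## 3. Clustering

We first introduce the criterion and show that it propagates. We then prove that it is exact, and finally reduce it to a relation between pairs of histories.

### 3.1 The Joint Resampling Criterion

**Criterion 2** (Joint resampling). *A clustering $c$ of $\mu$, with $\nu=c\mu$, satisfies* joint resampling (JR) *if there is a random local map $\sigma$ from clusters to types such that*

$$c\circ\sigma=\mathrm{id}\qquad\text{and}\qquad\mu=\mathbf E[\sigma\nu]. \tag{3.1}$$

We call $\sigma$ a *resampler*. It picks one representative of every cluster of every agent, in such a way that replacing clusters by their representatives restores $\mu$. The resampler is only a certificate. The agents need no shared randomness during execution.

Since $\sigma(k)=\theta$ forces $k=c(\theta)$, (3.1) implies

$$\mu(s,\theta)=\nu(s,c(\theta))\,\Pr\big(\sigma(c(\theta))=\theta\big). \tag{3.2}$$

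A JR clustering is lossless by Lemma 2(a), because $\sigma\circ c$ is a reshuffle.

Merging a PE pair $x,x'$ satisfies JR: resample $x$ or $x'$ in proportion to their probabilities. Conversely, suppose that the components of $\sigma$ are independent. The last factor in (3.2) is then a product over agents, so any two merged types are PE. The gain over PE thus comes entirely from correlating the components.

*Example* 2. In Dec-Tiger, let both agents listen and then open a door. Hearing left first and hearing right first are not PE, since they predict the teammate's first observation differently. Yet the state is now independent of both histories. Merging all histories of each agent therefore satisfies JR, with a resampler that draws a fresh pair of histories from their joint distribution.

**Lemma 3** (Propagation of JR). *If $c$ satisfies JR for $\mu$, then $c^+$ satisfies JR for $\operatorname{Ext}(\mu,\beta\circ c)$, for every joint decision rule $\beta$ on the clusters.*

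*Proof.* Let $\nu=c\mu$ and let $\sigma$ be a resampler. By (2.4), $c^+$ maps $\operatorname{Ext}(\mu,\beta\circ c)$ to $\operatorname{Ext}(\nu,\beta)$. By linearity, (2.4) with $f=\sigma$, and $\beta\circ c\circ\sigma=\beta$,

$$\operatorname{Ext}(\mu,\beta\circ c)=\mathbf E[\operatorname{Ext}(\sigma\nu,\beta\circ c)]=\mathbf E[\sigma^+\operatorname{Ext}(\nu,\beta)].$$

As $c^+\circ\sigma^+=\mathrm{id}$, the map $\sigma^+$ is a resampler. □

Losslessness alone does not propagate.

*Example* 3. Suppose that the state is known, so that every clustering is lossless. Two agents hold $(x,z)$ and $(y,z\oplus xy)$, where $x,y,z$ are independent fair bits. Let $c$ discard the second components, and let the next actions write $(x,y)$ into the state. Now reward two output bits whose parity is $xy$, as in the game of Clauser, Horne, Shimony, and Holt (1969). The agents always win with the discarded bits, and win with probability at most $3/4$ without them.

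### 3.2 Joint Resampling Is Exact

The next theorem shows that the smallest lossless clusterings never have the defect of Example 3. Given a core $\nu\equiv\mu$, call $c$ a *core clustering* if $c\mu=\nu$ up to renaming types.

**Theorem 1** (Exactness of JR). *Let $\nu$ be a core equivalent to $\mu$.*

*(a) Core clusterings exist. Each of them satisfies JR and merges every PE pair.*

*(b) A clustering is lossless if and only if it refines a JR clustering. The latter can be taken to be a core clustering.*

*(c) No structure equivalent to $\mu$ gives any agent fewer types than $\nu$, and $\nu$ is unique up to renaming. There is a single game in which every clustering that is not lossless loses value.*

The existence of core clusterings and part (c) have counterparts in the work of Carbonnel et al. (2022). What sequential planning additionally needs is the link with JR.

*Proof.* By Lemma 1, fix a random local map $G$ with $\mu=\mathbf E[G\nu]$. We first show that

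$$\nu=\mathbf E[C\mu]\quad\Longrightarrow\quad c\mu=\nu\ \text{ for every outcome } c \text{ of } C. \tag{3.3}$$

Draw $C$ independently of $G$. Then $C\circ G$ is a reshuffle of $\nu$, so Lemma 2(b) gives $(c\circ g)\nu=\nu$ for all outcomes $c$ and $g$. Averaging over $g$ proves (3.3).

(a) Lemma 1 supplies a $C$ as in (3.3), so core clusterings exist. Now let $c$ be any local map with $c\mu=\nu$. Then $c\circ G$ is a reshuffle of $\nu$, so its outcomes are bijections that fix $\nu$. Put

$$\sigma=G\circ(c\circ G)^{-1}.$$

Then $c\circ\sigma=\mathrm{id}$ and $\sigma\nu=G\nu$, which gives (3.1).

Suppose that $x,x'$ are PE but $c_i(x)\ne c_i(x')$. Merging and resampling this pair is a reshuffle $F$ of $\mu$. One outcome $f$ sends $x'$ to $x$ and fixes all other types. Applying (3.3) to $c\circ F$ gives $(c\circ f)\mu=c\mu$. But $f$ increases the probability of the cluster $c_i(x)$ by $\mu(x')>0$, a contradiction.

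(b) Refinements of lossless clusterings are lossless by (2.2). Conversely, let $d$ be lossless. Part (a), applied to $d\mu$, gives a local map $g$ with $(g\circ d)\mu=\nu$. So $d$ refines a core clustering.

(c) By (a), every $\mu'\equiv\mu$ has a local map onto $\nu$. Hence each agent has at least as many types in $\mu'$ as in $\nu$. If $\mu'$ is also a core, that map is a bijection.

Finally, consider the points $\beta\mu$, for local maps $\beta$ into the types of $\nu$. By (3.3), $\nu$ is not in the convex hull of those that differ from $\nu$. Separation gives $u^*$ with $\langle u^*,\nu\rangle>\langle u^*,\beta\mu\rangle$ whenever $\beta\mu\ne\nu$. Every optimal policy of the game $u^*$ is therefore a core clustering. A clustering that keeps the value of $u^*$ refines such a policy, and so it is lossless. □

We can now speak of *the* core of $\mu$. Note that one clustering minimizes the number of types of all agents simultaneously.

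**Corollary 1** (Beliefs are preserved). *Let $d$ be lossless. Then the joint belief $\mu(\cdot|\theta)$ over states depends only on $d(\theta)$, and the individual belief $\mu(\cdot|\theta_i)$ over states depends only on $d_i(\theta_i)$. If different clusters of each agent have different individual beliefs, then $d$ is a core clustering.*

*Proof.* By Theorem 1, $d$ refines a core clustering $c$, which satisfies JR. Equation (3.2) gives the claim for joint beliefs. Marginalizing (3.1) gives $\mu(s,\theta_i)=\nu(s,c_i(\theta_i))\Pr(\sigma_i(c_i(\theta_i))=\theta_i)$, which gives the claim for individual beliefs. Under the last hypothesis, $c$ cannot merge two clusters of $d$. □

### 3.3 Team Equivalence

The core is unique, but the partition leading to it need not be. For instance, let two agents hold $(x,z)$ and $(y,z)$ for independent fair bits $x,y,z$, and let $s=x\oplus y$. Both $(x,y)$ and $(x\oplus z,y\oplus z)$ are core clusterings, while performing the merges of both would erase all information.

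This ambiguity disappears when $\mu$ has *full support*, meaning that $\mu(\theta)>0$ for every $\theta\in\Theta_1\times\dots\times\Theta_n$. Every $\mu_{\varphi^t}$ has full support if all probabilities $\Pr(o|a,s')$ are positive, as in Dec-Tiger.

**Theorem 2** (Team equivalence). *If $\mu$ has full support, all core clusterings have the same clusters. Call two types of an agent* team equivalent (TE) *if they share such a cluster. Then a clustering is lossless if and only if it merges only TE types.*

*Proof.* Let $c\mu=c'\mu=\nu$ be the core, and let $\sigma$ be a resampler for $c$. Then $c'\circ\sigma$ is a reshuffle of $\nu$.

Fix any joint type $\theta$. By full support and (3.2), some outcome of $\sigma$ maps $c(\theta)$ to $\theta$. The corresponding outcome of $c'\circ\sigma$ maps $c(\theta)$ to $c'(\theta)$. By Lemma 2(b), it is a bijection that fixes $\nu$. Hence

$$\nu(s,c(\theta))=\nu(s,c'(\theta))\qquad\text{for all } s,\theta. \tag{3.4}$$

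Suppose that $c_i(x)=c_i(x')$. Applying (3.4) to $(x,\theta_{\ne i})$ and to $(x',\theta_{\ne i})$ gives

$$\nu\big(s,c'_i(x),c'_{\ne i}(\theta_{\ne i})\big)=\nu\big(s,c'_i(x'),c'_{\ne i}(\theta_{\ne i})\big)\qquad\text{for all } s,\theta_{\ne i}.$$

Each $c'_j$ is onto, so $c'_i(x)$ and $c'_i(x')$ are PE in $\nu$. The identity is a core clustering of $\nu$, so Theorem 1(a) forces $c'_i(x)=c'_i(x')$. By symmetry, $c$ and $c'$ have the same clusters. The last claim now follows from Theorem 1(b). □

Under full support, merges that have been justified separately can therefore always be combined. PE implies TE. With positive observation probabilities, Lemma 3 also shows that identical extensions of TE histories are TE, provided that all agents' decision rules respect the clusters.

## 4. GMAA\* with Joint Resampling

We now show how to compute the clustering, integrate it into the search, and determine its complexity.

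### 4.1 Computing the Clustering

The condition $\mathbf E[F\mu]=\mu$ is linear in the distribution of $F$. Algorithm 1 exploits this. Its parameter $r\in\{1,2,\dots,\infty\}$ limits how many types may be moved at once.

---

**Algorithm 1** `Cluster`$(\mu,r)$

1. Set $c\leftarrow\mathrm{id}$.
2. Merge all PE pairs, updating $\mu$ and $c$.
3. Let $\mathcal F$ be the set of local maps from the types of $\mu$ to themselves that move at most $r$ types in total.
4. Among distributions $\lambda$ on $\mathcal F$ with $\sum_f\lambda_f\,f\mu=\mu$, maximize the weight on non-injective maps.
5. If the maximum is zero, return $(\mu,c)$.
6. Pick a non-injective $f$ with $\lambda_f>0$. Set $\mu\leftarrow f\mu$ and $c\leftarrow f\circ c$, and go to step 2.

---

**Lemma 4.** *Let $\mu$ be a rational table of bit size $L$ with $N$ types in total. Algorithm 1 returns a lossless clustering that merges all PE pairs, in time $N^{O(\min(r,N))}\operatorname{poly}(L)$. For $r=\infty$ it returns a core clustering.*

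*Proof.* Every update is lossless by Lemma 2(a), and every round but the last removes a type. Each linear program has at most $N^{2\min(r,N)}$ variables, and its coefficients are sums of input entries.

If $r=\infty$, all outcomes of reshuffles of the final structure are injective. By Lemma 2(a), so are its lossless clusterings, including its core clusterings. The final structure is therefore a core. □

For fixed $r$, the cost is polynomial. For $r=\infty$, suppose that $N$ types remain after the first PE step and that every agent has at least two actions. The corresponding CBG has $M\ge2^N$ joint policies, so the factor $N^{O(N)}$ is $M^{O(\log\log M)}$.

### 4.2 Theoretical Guarantees

In GMAA\*-JR$(r)$, a node $\varphi^t$ carries a clustering $C^t$ of its histories and the structure $\nu^t=C^t\mu_{\varphi^t}$. The root has one type per agent. A node has one child $\varphi^{t+1}=(\varphi^t,\beta\circ C^t)$ for each joint decision rule $\beta$ on the types of $\nu^t$. When that child is selected, we compute

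$$(\nu^{t+1},c)=\texttt{Cluster}\big(\operatorname{Ext}(\nu^t,\beta),r\big),\qquad C^{t+1}=c\circ(C^t)^+. \tag{4.1}$$

Equation (2.4) maintains the relation $\nu^t=C^t\mu_{\varphi^t}$. The map $C^t$ is never tabulated, since an agent can update its type from its previous type and latest observation through $c$. Histories of probability zero receive arbitrary actions.

By Corollary 1 and induction using Bayes' rule, each joint history of positive probability has the same belief as its cluster. The standard heuristics can thus be evaluated on $\nu^t$ with no change in value.

We also adopt the *incremental expansion* of Oliehoek et al. (2013), in the following form. A CBG solver delivers children in decreasing rank. Only the best unselected child of each expanded node is kept open, and its next sibling is requested when it is selected.

**Theorem 3.** *Suppose that the heuristic is admissible.*

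*(a) For every $r$, GMAA\*-JR$(r)$ is complete: it returns an optimal joint policy.*

*(b) Full and incremental expansion are search equivalent: they select the same sequence of nodes.*

*(c) For $r=\infty$, every $\nu^t$ is the core of $\mu_{\varphi^t}$. No lossless clustering of the full histories at that node gives any agent fewer types.*

*Proof.* (a) Define $W(\varphi^t)=V^{0\dots t-1}(\varphi^t)+\operatorname{val}(\nu^t,u^t)$, with $u^h=0$. This is the value of some completion of $\varphi^t$, and it equals $V^*$ at the root.

Choosing a sub-tree policy for each type amounts to choosing an action for each type and a shorter sub-tree policy for each type and observation. Therefore

$$\operatorname{val}(\nu^t,u^t)=\max_\beta\Big[\langle R,\beta\nu^t\rangle+\operatorname{val}\big(\operatorname{Ext}(\nu^t,\beta),u^{t+1}\big)\Big].$$

The first term is the expected reward at stage $t$. By Lemma 4, clustering leaves the second term unchanged. So the $W$-value of a node is the largest $W$-value among its children, and some path from the root to a leaf has $W=V^*$ throughout.

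All heuristic values on this path are at least $V^*$. Until a policy of value $V^*$ is found, none of its nodes is pruned, and under full expansion one of them is open. The tree is finite, so such a policy is found.

(b) By induction on the number of selections, the incremental open list contains the best member of each group of siblings in the full open list, and nothing else. Selection and expansion preserve this property by construction. Pruning preserves it because a lower-ranked sibling never has a higher heuristic value. The two lists therefore always have the same maximum.

(c) The claim holds at the root. If $C^t$ is a core clustering, it satisfies JR by Theorem 1(a). Lemma 3 then gives $\operatorname{Ext}(\nu^t,\beta)\equiv\mu_{\varphi^{t+1}}$, and Lemma 4 shows that (4.1) produces the core of this structure. □

Part (c) says that clustering stage by stage is as good as clustering the exponentially many histories from scratch. Let $\mathcal A_*$ and $\mathcal O_*$ be the largest action and observation sets. If no core in the tree has more than $w$ types in total, then Algorithm 1 never receives more than $w|\mathcal O_*|$ types, and the tree has at most $|\mathcal A_*|^{wh}$ leaves.

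### 4.3 Complexity of Minimal Clustering

Unless P = NP, no polynomial-time rule attains, or even approximates, the guarantee of Theorem 3(c) on all structures.

**Theorem 4.** *Consider two-agent structures with $N$ types, given as rational tables.*

*(a) With two states, it is NP-complete to decide whether some lossless clustering has at most three clusters per agent. For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish this case from the case in which every lossless clustering has at least $N^{1-\varepsilon}$ clusters per agent.*

*(b) Under full support, deciding TE is NP-hard with respect to Turing reductions.*

*Proof.* See Appendix A.2. □

## 5. Comparison with Probabilistic Equivalence

We first consider the polynomial-time variant on the standard benchmark. We then turn to correlated sensors, where the saving does not rely on any reset of the state.

### 5.1 Standard Dec-Tiger

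**Proposition 1.** *Let both agents alternate between listening and opening the left door. After $2m$ stages, PE leaves $2^m$ types per agent, whereas GMAA\*-JR$(2)$ has one.*

*Proof.* The current state and the observations made after opening are uniform and independent of everything else. The $m$ remaining observations of the two agents are distributed according to the $m$-th tensor power of

$$\begin{pmatrix}0.3725&0.1275\\0.1275&0.3725\end{pmatrix}.$$

This power is invertible, so no two of its rows are proportional. There are thus exactly $2^m$ PE classes.

For GMAA\*-JR$(2)$, suppose that a round starts with one type per agent. After listening, opening and the PE step, each agent has two types, and the joint type is independent of the state. Mapping all types to a freshly drawn joint type is a reshuffle whose outcomes move two types. Algorithm 1 therefore collapses the types of at least one agent, after which those of the other are PE. □

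### 5.2 Correlated Sensors

Suppose that the state is drawn from a positive distribution $b^0$ and stays fixed. At each stage, a joint observation is drawn independently from a distribution $P_s$ with $P_s(o)>0$ for all $s$ and $o$. Let $\mu^t$ be the structure after $t$ stages. The *count clustering* records how often an agent received each observation and forgets the order.

**Theorem 5** (Two stages suffice). *For any number of agents, if the count clustering is lossless for $\mu^2$, then it is lossless for every $\mu^t$.*

*Proof.* By Lemma 2(a), some reshuffle $F$ of $\mu^2$ has an outcome that depends only on the counts. Apply $F$ to positions $j$ and $j+1$ of the length-$t$ histories, leaving the other positions unchanged. Given $s$, the map $F$ preserves the distribution of these two positions, and the other positions are independent of them. We thus obtain a reshuffle of $\mu^t$.

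One of its outcomes merges any two histories that differ by swapping positions $j$ and $j+1$. Since $\mu^t$ has full support, Lemma 2(a) and Theorem 2 show that such histories are TE. Adjacent swaps generate all reorderings and TE is transitive, so histories with equal counts are TE. Theorem 2 completes the proof. □

For two agents, the test can be made explicit. Order each observation set. For a pair $e=\{x<x'\}$ of the first agent's observations and a pair $e'=\{y<y'\}$ of the second's, Yule's coefficient of association is

$$\rho_s(e,e')=\frac{P_s(x,y)P_s(x',y')-P_s(x,y')P_s(x',y)}{P_s(x,y)P_s(x',y')+P_s(x,y')P_s(x',y)}.$$

**Theorem 6.** *The count clustering is lossless for every $\mu^t$ if there are jointly distributed signs $\xi_e,\eta_{e'}\in\{-1,1\}$ such that*

$$\mathbf E[\xi_e\eta_{e'}]=\rho_s(e,e')\qquad\text{for all } e,e',s. \tag{5.1}$$

*This condition is also necessary if, at $t=2$, different counts of each agent induce different individual beliefs.*

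*Proof.* Let $t=2$, and condition on $s$ and on the unordered pairs $e,e'$. Let the signs $\alpha,\alpha'$ indicate whether each agent received its pair in increasing order. Comparing the four possible orders gives

$$\Pr(\alpha,\alpha'|s,e,e')=\tfrac14\big(1+\alpha\alpha'\rho_s(e,e')\big). \tag{5.2}$$

If one agent received the same observation twice, the other's order is uniform.

Assume (5.1). Multiplying all signs by one independent fair sign makes their means zero and preserves (5.1). Then $(\xi_e,\eta_{e'})$ has distribution (5.2). Listing each pair in the order given by its sign is therefore a resampler. The count clustering satisfies JR at $t=2$, and Theorem 5 applies.

Conversely, suppose that the count clustering is lossless at $t=2$. By Corollary 1 it is a core clustering, so it has a resampler $\sigma$. Let $\xi_e$ and $\eta_{e'}$ record the orders that $\sigma$ chooses. By (3.2), $(\xi_e,\eta_{e'})$ has distribution (5.2) for every $s$, which gives (5.1). □

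With binary observations, $\rho_s$ is a single number, and (5.1) says only that it does not depend on $s$.

**Corollary 2** (Dec-Tiger with correlated errors). *Let each listening agent err with probability $0.15$, and let both err together with probability $q\in(0,0.15)$. After $t$ joint listening stages, the core has exactly $t+1$ types per agent. Unless $q=0.0225$, which is the independent case, no two of an agent's $2^t$ histories are PE.*

*Proof.* When the tiger is on the left,

$$P_s=\begin{pmatrix}0.7+q&0.15-q\\0.15-q&q\end{pmatrix}.$$

Moving the tiger swaps both the rows and the columns, which leaves $\rho_s$ unchanged. The count clustering is thus lossless by Theorem 6. Different counts give different individual beliefs, so it is a core clustering by Corollary 1.

The determinant of $P_s$ is $q-0.0225$. When it is nonzero, $P_s^{\otimes t}$ has no proportional rows, so no two histories are PE. □

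This node therefore has $3^{2(t+1)}$ children instead of $3^{2^{t+1}}$. At $t=6$, that is about $4.8\cdot10^6$ instead of $1.2\cdot10^{61}$.

The same saving occurs at every node of a problem in which the state is fixed and this sensor operates under all joint actions, whatever the rewards. With $A$ actions per agent, the whole tree then shrinks from $A^{2(2^h-1)}$ leaves to $A^{h(h+1)}$.

### 5.3 Discussion

One might expect a clustering to be lossless whenever it preserves joint beliefs and each agent's predictions about the others' clusters. Theorem 6 shows that this is false.

*Example* 4. Let $s\in\{0,1\}$ and $x,y\in\{1,2,3\}$. Let $P_s(x,y)\propto(xy)^sH(x,y)$, where $H$ is $1/3$ on the diagonal and $1$ elsewhere. Counts can be updated recursively, and together they determine the joint belief. By exchangeability, an agent's counts also determine its belief over the state and its teammate's counts.

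An agent's likelihood ratios for a single observation are proportional to $4,7,9$. The six products of two of these numbers are distinct, so the converse in Theorem 6 applies. For both states,

$$-\rho(12,12)+\rho(12,23)-\rho(13,12)-\rho(13,23)=\tfrac45+\tfrac12+\tfrac12+\tfrac12>2.$$

However, all signs satisfy $\xi_{12}(\eta_{23}-\eta_{12})-\xi_{13}(\eta_{12}+\eta_{23})\le2$, which is the inequality of Clauser et al. (1969). Hence (5.1) fails, and forgetting the order loses value in some game.

## 6. Related Work

The closest work is that of Oliehoek et al. (2009, 2013). Theorems 1 and 2 strengthen their lossless clustering result to an exact characterization. Lemma 3 and Theorem 3(a,b) extend their propagation, completeness and search equivalence results to the new clusterings. Unlike PE, JR is only guaranteed to propagate under decision rules that respect the clusters, but the search generates no others.

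Dibangoye et al. (2016) compress occupancy states using local and truncation forms of probabilistic equivalence. Koops et al. (2023) combine PE clustering with a finer search tree and recursive heuristics. Koops, Junges, and Jansen (2024) develop a belief-based clustering that is lossless relative to sliding-window policies. In the correlated case of Corollary 2, no two histories are PE and every shorter window is lossy. More generally, by Theorem 1(c), no representation that is lossless in the sense of Definition 3 has fewer types than ours.

Tavafoghi, Ouyang, and Teneketzis (2018) and Tang, Subramanian, and Teneketzis (2024) compress all agents' information simultaneously. Their conditions ask that the compressed information be recursively updatable and predict payoffs and the others' compressed information. Tang et al. derive the existence of equilibria from such conditions, and Tavafoghi et al. propose them for teams. Example 4 shows that prediction alone does not preserve the team optimum, so Theorem 6 cannot be obtained in this way. In decentralized inference, Xu, Zhu, and Chen (2013) give sufficient conditions for reducing dependent observations to local statistics.

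For one-shot games, Lehrer et al. (2010, 2013) characterize the comparison and equivalence of information structures through garblings. Carbonnel et al. (2022), extending cores of graphs (Hell & Nešetřil, 1992), show that every valued structure has a unique and computable core. A type structure is essentially a valued structure with one function symbol per state, and our reshuffles correspond to their inverse fractional homomorphisms from a structure to itself. We therefore claim no novelty for Lemmas 1 and 2, for the existence and uniqueness of cores, or for the idea of computing them by linear programming. To our knowledge, the JR characterization and its propagation, team equivalence, the incremental minimality guarantee, the approximation gap and the results of Section 5 are new.

## 7. Future Work

The practical value of Algorithm 1 for small $r$ remains to be measured, in particular inside more recent solvers. Our minimality guarantee concerns criteria that ignore the continuation. Knowledge of the actual rewards can permit further merges, and it would be useful to identify efficient ways of exploiting it. An approximate form of (3.1) could also extend Section 5.2 to sensors that nearly satisfy (5.1).

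## 8. Conclusions

Probabilistic equivalence removes the information that agents can regenerate from private noise. Removing what they can regenerate from shared noise is also safe, and it reaches the smallest representation that is lossless for all continuations. This reduction can be carried out stage by stage within GMAA\* while retaining completeness and search equivalence. It does not change the worst-case complexity of Dec-POMDPs, but it can turn a doubly exponential search tree into a singly exponential one on problems where PE merges nothing.

## Appendix A. Proofs

### A.1 Lemmas 1 and 2

*Proof of Lemma 1.* Suppose that $\nu$ lies outside the convex hull of the points $g\mu$, where $g$ ranges over local maps into the types of $\nu$. Separation gives $u$ with $\langle u,\nu\rangle>\max_g\langle u,g\mu\rangle$. Regard $u$ as a game whose actions are the types of $\nu$. Then $\operatorname{val}(\nu,u)\ge\langle u,\nu\rangle>\operatorname{val}(\mu,u)$, a contradiction. □

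*Proof of Lemma 2.* (a) Let $F$ be a reshuffle. Convexity gives $\operatorname{val}(\mu,u)\le\mathbf E[\operatorname{val}(F\mu,u)]$, while (2.2) bounds each term by $\operatorname{val}(\mu,u)$. Every outcome therefore attains equality, for every $u$. So outcomes are lossless, and by (2.2) so are their refinements.

Conversely, if $c$ is lossless, Lemma 1 gives $\mu=\mathbf E[G(c\mu)]$. Then $G\circ c$ is a reshuffle, and $c$ refines each of its outcomes.

(b) Let $F$ be a reshuffle of a core $\nu$. By (a), each outcome $g$ has $g\nu\equiv\nu$. Minimality makes each $g_i$ onto, and hence bijective. Thus $g\nu$ has the same Euclidean norm as $\nu$. Since $\mathbf E[F\nu]=\nu$,

$$\mathbf E\|F\nu-\nu\|^2=\mathbf E\|F\nu\|^2-\|\nu\|^2=0.\qquad□$$

### A.2 Theorem 4

*Proof of (a).* A clustering $c$ is lossless exactly when $\mu$ is a convex combination of points $g(c\mu)$. By Carathéodory's theorem, polynomially many maps $g$ suffice. Given $c$ and these maps, a linear program checks the condition. The problem is thus in NP.

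For hardness, we reduce from 3-colorability of connected graphs with at least one edge, which is NP-complete (Garey & Johnson, 1979). For each edge, add a new vertex adjacent to both ends. The resulting graph $X$ is 3-colorable exactly when the original is. It has $v$ vertices and $m$ *designated triangles*, which cover all its vertices and edges.

Take $M=(2v)^{\lceil1/\varepsilon\rceil}$ disjoint copies of $X$. Let $p_1,\dots,p_M$ be the smallest primes above $m$, which can be found in polynomial time. In copy $j$, give the designated triangles positive integer weights that sum to $p_j$. Define $\mu$ as follows:

1. Choose a copy $j$ uniformly, and one of its designated triangles in proportion to its weight.
2. Draw the types $x,y$ independently and uniformly from the vertices of that triangle.
3. Set $s=1$ if $x=y$, and $s=0$ otherwise.

There are $N=2vM\le M^{1+\varepsilon}$ types, so $M\ge N^{1-\varepsilon}$.

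*Suppose that $X$ is 3-colorable.* Let $\tau$ be the structure obtained from a single triangle. Since $\mu$ is a mixture of copies of $\tau$, convexity gives $\operatorname{val}(\mu,u)\le\operatorname{val}(\tau,u)$. A proper 3-coloring, used by both agents, maps $\mu$ to $\tau$. It is therefore a lossless clustering.

*Suppose that $X$ is not 3-colorable.* Let $c$ be a core clustering, with $\nu=c\mu$ and resampler $\sigma$. Each outcome $f$ of $\sigma\circ c$ maps the support of $\mu$ into itself. The points $(1,x,x)$ show that $f_1=f_2$. The points $(0,x,y)$ then show that $f_1$ maps edges to edges. As $\sigma_i$ is injective, $c_i$ and $f_i$ have the same clusters. After renaming, we thus have $c_1=c_2$ and $\sigma_1=\sigma_2$, and $c_1$ is a proper coloring.

Let $\Gamma$ be the graph on the clusters in which two clusters are adjacent if they contain adjacent vertices. Each copy of $X$ is connected, so $c_1$ maps it into one component of $\Gamma$. Each outcome of $\sigma_1$ maps edges of $\Gamma$ to edges, so it maps each component into one copy.

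Suppose that copies $j\ne j'$ are mapped into the same component $K$. For $k,l\in K$, (3.1) gives

$$\Pr\big(\text{copy } j,\ c_1(x)=k,\ c_1(y)=l\big)=\nu(k,l)\,\Pr\big(\sigma_1(K)\subseteq\text{copy } j\big),$$

and likewise for $j'$. The conditional distribution of the two colors is therefore the same in both copies.

Copy $j$ uses at least four colors, so two of its designated triangles have different color sets. Choose colors $k\ne l$ that both occur on the first triangle but do not both occur on the second. Given copy $j$, the probability of $(k,l)$ is $z/(9p_j)$ for an integer $0<z<p_j$. Given copy $j'$, it is $z'/(9p_{j'})$ for an integer $z'$. Equality would make $p_j$ divide $zp_{j'}$, which is impossible.

Hence $\Gamma$ has at least $M$ components. By Theorem 1(c), every lossless clustering has at least $M$ clusters per agent. □

*Proof of (b).* Let $\mathcal C$ be the convex hull of the matrices $\xi\eta^{\mathsf T}$ with $\xi,\eta\in\{-1,1\}^m$. Given a rational matrix $\rho$ with entries in $(-1,1)$, let the state $(k,l)$ be uniform on $\{1,\dots,m\}^2$. Give the agents the types $(k,\alpha)$ and $(l,\alpha')$, where the signs have conditional probability $(1+\alpha\alpha'\rho_{kl})/4$.

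This structure has full support, and different indices induce different individual beliefs. Exactly as in the proof of Theorem 6, discarding the signs is lossless if and only if $\rho\in\mathcal C$. By Theorem 2, this can be decided with $2m$ TE queries. A matrix with an entry outside $(-1,1)$ is not interior to $\mathcal C$. A TE oracle therefore solves the weak membership problem for $\mathcal C$.

The set $\mathcal C$ lies in $[-1,1]^{m\times m}$. It contains every matrix with one entry $\pm1$ and all others zero: take fair signs that are independent except that $\xi_k=\pm\eta_l$. Hence it contains the ball of radius $1/m$ about the origin.

For a convex body with known inner and outer balls, weak linear optimization reduces in polynomial time to weak membership (Grötschel, Lovász, & Schrijver, 1988, Section 4.3). After rounding, we could thus compute $\max_{\xi,\eta}\xi^{\mathsf T}B\eta$ for any integer matrix $B$. This problem is NP-hard (Alon & Naor, 2006). □
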